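\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\alg}[1]{\mathbf{#1}}
\newcommand{\bc}[1]{\mathcal{#1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Om}{\overline{\Omega}}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Finite element approximation of the whole spectrum of preconditioned elliptic operators for almost every complex coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\bc A$ and $\bc B$ represent $-\nabla\cdot(k\nabla u)$ and $-\nabla\cdot(g\nabla u)$ with Dirichlet conditions on a polyhedral domain in $\R^d$, where $g$ is bounded and uniformly positive and $k/g$ is Lipschitz. For real $k$, the eigenvalues of the preconditioned finite element matrices pair with the nodal values of $k/g$ and approximate the whole spectrum of $\bc B^{-1}\bc A$. Gergelits, Nielsen and Strako\v{s} asked whether the second property extends to more general continuously invertible operators. We study complex $k$, for which the operator and the matrices are in general not normal.

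The answer is negative in general. For $k=2+e^{10ix}$ and $g=1$ on the square $(0,\pi)^2$, the spectrum is a disc, and linear elements on the standard mesh miss a neighbourhood of its centre.

The answer is positive for almost every coefficient. Fix any quasi-uniform sequence of simplicial Lagrange spaces of fixed degree, and add to any Lipschitz ratio $k/g$ an arbitrarily small multiple of one mesh-independent Gaussian field of prescribed finite smoothness. With probability one, the matrix spectra converge in the Hausdorff metric to the whole spectrum of the resulting operator. Moreover, the eigenvalues pair one-to-one with the nodal values. The expected root mean square distance is $O(h\log(1/h))$ for $d=2$ and $O(h\sqrt{\log(1/h)})$ for $d\ge3$, and the power of $h$ is optimal in the Lipschitz class. No condition is imposed on the range of $k/g$.
\end{abstract}

\section{Introduction.}

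Let $\Omega\subset\R^d$, $d\ge1$, be a bounded Lipschitz polyhedron, and let $V=H_0^1(\Omega)$ consist of complex-valued functions. We consider the operators $\bc A,\bc B:V\to H^{-1}(\Omega)$,
\[
\langle\bc Au,v\rangle=\int_\Omega k\,\nabla u\cdot\nabla\bar v,\qquad
\langle\bc Bu,v\rangle=\int_\Omega g\,\nabla u\cdot\nabla\bar v=:(u,v)_{\bc B}.
\]
The dot always denotes the \emph{bilinear} product on $\C^d$. The function $g$ is real, measurable, bounded and uniformly positive, and the ratio
\[
r=k/g:\Om\to\C
\]
is Lipschitz. We write $\|r\|_\Lip$ for the sum of its maximum norm and its Lipschitz constant. Complex coefficients describe, for example, time-harmonic fields in lossy media. The preconditioned operator is $\bc Z(r)=\bc B^{-1}\bc A:V\to V$.

We fix a sequence $V_n\subset V$ of Lagrange finite element spaces of degree $p\ge1$ on conforming, shape regular and quasi-uniform simplicial meshes. The index $n=\dim V_n\ge2$ runs through an infinite set of integers, and the mesh size $h\le1/2$ satisfies $h^{-d}\asymp n$. The nodes are $\hat x_1,\dots,\hat x_n$, the nodal basis is $\phi_1,\dots,\phi_n$, and
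\[
[\alg A_n]_{ij}=\langle\bc A\phi_j,\phi_i\rangle,\qquad
[\alg B_n]_{ij}=\langle\bc B\phi_j,\phi_i\rangle .
\]
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\alg B_n^{-1}\alg A_n$, repeated according to algebraic multiplicity. Their distance from the nodal values of $r$ is measured by
\begin{equation}\label{eq:en}
e_n=\min_{\pi}\Big(\frac1n\sum_{j=1}^n|\lambda_{\pi(j)}-r(\hat x_j)|^2\Big)^{1/2},
\end{equation}
where the minimum is over permutations.

For positive continuous $k$ and $g$ in two dimensions, Gergelits, Nielsen and Strako\v{s} \cite{GNS}, continuing \cite{NTH,GMNS}, proved three facts. The spectrum of $\bc Z(r)$ is $r(\Om)$. The matrix eigenvalues pair with the nodal values, so that $e_n=O(h)$ for Lipschitz $r$. Every point of the spectrum is a limit of matrix eigenvalues. They obtained the last fact for all bounded, coercive and self-adjoint $\bc A$ and $\bc B$ \cite[Corollary 4.3]{GNS}, and closed their paper by asking whether it holds for more general continuously invertible $\bc A$.

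Part of this question is easy. If $\Pi_n$ is the $\bc B$-orthogonal projection onto $V_n$, then $\alg B_n^{-1}\alg A_n$ represents the restriction of $\Pi_n\bc B^{-1}\bc A\Pi_n$ to $V_n$. These operators converge strongly for every bounded $\bc A$, so the argument of \cite{GNS} covers self-adjoint indefinite problems. The difficulty is the loss of self-adjointness, and we address it for the differential operators above.

Later work on this subject treats mainly real symmetric coefficients, including tensors \cite{LPZ,NS,Pul,BNS}. For non-symmetric matrices, \cite{Gay} encloses the spectrum as a whole, without locating individual eigenvalues. General convergence theorems for non-self-adjoint operators apply away from the essential spectrum \cite{Bog,Str}, and freely chosen subspaces can behave very badly \cite{Pok}. Distribution results for preconditioned non-Hermitian Toeplitz matrices require the range of the symbol to have empty interior and connected complement \cite{Don}. The range of a complex function of two variables typically has interior points.

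Section~\ref{sec:example} shows that the conclusion of \cite[Corollary 4.3]{GNS} fails for an analytic coercive coefficient and linear elements on a uniform mesh. Section~\ref{sec:main} contains the main results. After an arbitrarily small random change of $r$, independent of the mesh, the whole spectrum is approximated with probability one. For $d\ge2$, the expectation of $e_n$ is then of the same order as in the real case, up to logarithms. Section~\ref{sec:abstract} proves the matrix estimate behind these results, and the Appendix collects standard facts about points outside $r(\Om)$.

That small noise can restore the expected eigenvalue distribution of a non-normal operator is a known principle; see \cite{Sni} for dense matrix noise. The closest work is that of Sj\"ostrand \cite{Sjo} and of Bordeaux Montrieux and Sj\"ostrand \cite{BMS}, who prove Weyl laws for differential operators with random potentials. From \cite{Sjo} we take the idea of using complex symmetry to lift a fixed fraction of the small singular values at each step of an iteration. Here the meshes are unstructured, so there is no pseudodifferential calculus, and only the diffusion coefficient is perturbed. Two further ingredients deal with this. The first is that $\nabla u\cdot\nabla u$ cannot be very small everywhere for a normalized complex finite element function $u$ (Lemma~\ref{lem:null}). The second is a determinant estimate of second order, integrated over the spectral parameter (Lemma~\ref{lem:few}). It yields a one-to-one pairing at the nearly optimal rate.

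\medskip\noindent\textbf{Notation.}
For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\sigma_1\ge\sigma_2\ge\dots$ are the singular values. Constants $c,C>0$ do not depend on $n$. We put $\bc Z_n(r)=\Pi_n\bc Z(r)|_{V_n}$ and
\[
\alg T_n(r)=\alg B_n^{-1/2}\alg A_n\alg B_n^{-1/2},\qquad
\alg D_n(r)=\diag\big(r(\hat x_1),\dots,r(\hat x_n)\big).
\]
The matrix $\alg T_n(r)$ represents $\bc Z_n(r)$ in a real $\bc B$-orthonormal basis. It is linear in $r$ and complex symmetric, and $\|\alg T_n(r)\|\le\|\bc Z(r)\|\le\|r\|_\infty$. If $\alg u$ is the coordinate vector of $u\in V_n$ in this basis, then
\begin{equation}\label{eq:form}
|\alg u|=\|u\|_{\bc B},\qquad
\alg u^T\alg T_n(r)\alg u=\int_\Omega g\,r\,\nabla u\cdot\nabla u .
\end{equation}

\section{A counterexample with the Laplace preconditioner.}\label{sec:example}

In one dimension the pairing can fail completely. Take $\Omega=(0,1)$, $g=1$, $k=2+e^{2\pi ix}$ and linear elements on $n+1$ equal intervals, with element means $k_0,\dots,k_n$. Differentiation identifies $\bc Z_n(r)$ with the compression of $\diag(k_j)$ to the vectors with zero sum. Its eigenvalues are therefore the critical points of $\prod_j(z-k_j)=(z-2)^{n+1}-\mathrm{const}$. They all equal $2$, so $e_n=1$ for every $n$.

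The next theorem concerns the two-dimensional setting of \cite{GNS}. Since $\operatorname{Re}k\ge1$, the operator $\bc A$ in it is coercive.\footnote{Separating real and imaginary parts gives a counterexample on a real Hilbert space.}

\begin{theorem}[A part of the spectrum is missed]\label{th:example}
Let $\Omega=(0,\pi)^2$, $g=1$ and $k(x,y)=2+e^{10ix}$. Use linear elements on the mesh of squares of side $h=\pi/N$, each cut by its rising diagonal. Then
\[
\spec(\bc B^{-1}\bc A)=\{z\in\C;\ |z-2|\le1\},
\]
but there is $\varepsilon>0$ such that, for all large $N$, no eigenvalue of $\alg B_n^{-1}\alg A_n$ lies within distance $\varepsilon$ of the point $2$.
\end{theorem}

\begin{proof}
Put $w=e^{10ix}$, $\bc G=\bc Z(w)=\bc B^{-1}\bc A-2$ and $\bc G_n=\bc Z_n(w)$. Then $\|\bc G\|\le1$.

\emph{Step 1: $\dim\ker(\bc G-z)\ge2$ for $|z|<1$, with equality at $z=0$.}
Let $(l,j)$ be $(3,4)$ or $(4,3)$. The function $U(x)\sin jy$ lies in the kernel if
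\begin{equation}\label{eq:ode}
-((w-z)U')'+j^2(w-z)U=0
\end{equation}
and $U(0)=U(\pi)=0$. Consider
\[
U_\pm(x)=\sum_{\nu\ge0}c_\nu z^\nu e^{im_\nu x},\qquad m_\nu=-5\pm l-10\nu,\qquad c_0=1 .
\]
The number $m_\nu(m_\nu+10)+j^2=(\pm l-10\nu)^2-l^2$ vanishes exactly for $\nu=0$. Hence \eqref{eq:ode} reduces to the solvable recurrence
\[
\big(m_\nu(m_\nu+10)+j^2\big)c_\nu=(m_{\nu-1}^2+j^2)\,c_{\nu-1},\qquad\nu\ge1 .
\]
Since $c_\nu/c_{\nu-1}\to1$, the series define smooth solutions for $|z|<1$. They are linearly independent, because they have no frequency in common. Both satisfy $U_\pm(x+\pi)=(-1)^{l+1}U_\pm(x)$. A nontrivial combination that vanishes at $0$ thus also vanishes at $\pi$.

This gives two independent eigenfunctions and proves the formula for the spectrum. For $z=0$, the substitution $u=e^{-5ix}v$ turns $\bc Gu=0$ into the Dirichlet problem $-\Delta v=25v$, whose solution space has dimension two.

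\emph{Step 2: $\|\bc G_n^{-1}\|\le Ch^{-2}$ for small $h$.}
The stiffness matrix $\alg W$ of the coefficient $w$ has a five-point stencil. The weight of a horizontal or vertical edge is the mean of $w$ over the two adjacent triangles. With $\alpha=\sin(5h)/(5h)$, this mean is the midpoint value of $w$ multiplied by $\alpha$ for horizontal edges and by $\alpha^2$ for vertical edges.

Let $\alg P=\alg D_n(e^{-5ix})$. Then $\alg P\alg W\alg P$ is the sum of the horizontal stencil $\alpha(-1,2\cos5h,-1)$ and the vertical stencil $\alpha^2(-1,2,-1)$. The discrete sine vectors diagonalize this matrix and $\alg B_n$, with eigenvalues
\[
\mu_{lj}=2\alpha\big[\cos5h-\cos lh+\alpha(1-\cos jh)\big],\qquad
b_{lj}=2\big[2-\cos lh-\cos jh\big],
\]
where $1\le l,j<N$. We have $b_{lj}\asymp h^2(l^2+j^2)$ and $\mu_{lj}\ge\alpha^2b_{lj}-25h^2$. So for small $h$, $\mu_{lj}/b_{lj}\ge1/2$ outside a fixed finite set of pairs. For a fixed pair the ratio tends to $1-25/(l^2+j^2)$. If $l^2+j^2=25$, Taylor expansion gives
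\[
\mu_{lj}=2h^4\Big[\frac{625-l^4-j^4}{24}-\frac{25j^2}{12}\Big]+O(h^6)=-\frac{j^4h^4}{6}+O(h^6).
\]
Thus $|\mu_{lj}/b_{lj}|\ge ch^2$ in all cases. By Lemma~\ref{lem:comm}, the matrices $\alg B_n^{1/2}\alg P\alg B_n^{-1/2}$ are uniformly bounded, and so are their transposes. The claim follows from $\alg W^{-1}=\alg P(\alg P\alg W\alg P)^{-1}\alg P$.

\emph{Step 3: reduction to $2\times2$ matrices.}
By Theorem~\ref{th:off}, $\bc G$ is Fredholm of index zero. Hence there are linear maps $\Phi,\Psi:\C^2\to V$ and $\varepsilon_0\in(0,1)$ such that $\bc M(z)=\bc G+\Phi\Psi^*-z$ is invertible for $|z|\le\varepsilon_0$. By the same theorem, the operators $\bc M_n(z)=\Pi_n\bc M(z)|_{V_n}$ have uniformly bounded inverses on this disc for large $n$. Define
\[
F(z)=I-\Psi^*\bc M(z)^{-1}\Phi,\qquad F_n(z)=I-\Psi^*\bc M_n(z)^{-1}\Pi_n\Phi .
\]
If $(\bc G-z)u=0$, then $u=\bc M(z)^{-1}\Phi\Psi^*u$. So $\Psi^*$ maps $\ker(\bc G-z)$ injectively into $\ker F(z)$, and Step 1 gives $F\equiv0$.

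For unit vectors $a,b\in\C^2$, put $u=\bc M(z)^{-1}\Phi a$ and $v=(\bc M(z)^*)^{-1}\Psi b$. Since $F=0$, these functions lie in the kernels of $\bc G-z$ and of its adjoint. Both $u$ and $\bar v$ therefore solve $\Delta f=-\nabla w\cdot\nabla f/(w-z)$, and they are uniformly bounded in $H^2(\Omega)$. The Galerkin approximation $u_n=\bc M_n(z)^{-1}\Pi_n\Phi a$ is stable, so $\|u-u_n\|_{\bc B}\le Ch$. Galerkin orthogonality gives
\[
b^*F_n(z)a=(u-u_n,\Psi b)_{\bc B}=\big(\bc M(z)(u-u_n),\,v-\Pi_nv\big)_{\bc B}=O(h^2).
\]
By the Schwarz lemma, $\|F_n(z)-F_n(0)\|\le Ch^2|z|$. On the other hand,
\[
F_n(0)^{-1}=I+\Psi^*\bc G_n^{-1}\Pi_n\Phi
\]
has norm at most $Ch^{-2}$ by Step 2. Hence $F_n(z)$ is invertible on a disc $|z|\le\varepsilon$ that does not depend on $h$. The same is then true of $\bc G_n-z=\bc M_n(z)-\Pi_n\Phi\Psi^*|_{V_n}$.
\end{proof}

\section{Pairing and spectral approximation for almost every coefficient.}\label{sec:main}

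We return to the general setting of the Introduction. Choose $L$ with $\Om\subset(-\pi L,\pi L)^d$, fix any $s>d+1$, and let
\begin{equation}\label{eq:field}
\xi(x)=\sum_{\nu\in\mathbb Z^d}(1+|\nu|)^{-s}\,\gamma_\nu\,e^{i\nu\cdot x/L},
\end{equation}
where the $\gamma_\nu$ are independent standard complex Gaussian variables. All moments of $\|\xi\|_\Lip$ are finite, and $\xi\in C^m(\Om)$ almost surely if $s>d+m$. We consider
\begin{equation}\label{eq:r}
r=r_0+\delta\xi,\qquad k=gr,
\end{equation}
with an arbitrary Lipschitz function $r_0:\Om\to\C$ and $0<\delta\le1$. The matrices $\alg A_n$ are the exact Galerkin matrices of this coefficient. Coercivity of $\bc A$ is not needed. Put
\[
\omega(h)=h^{1/2}\ \ (d=1),\qquad
\omega(h)=h\sqrt{\log(1/h)}\ \ (d=2),\qquad
\omega(h)=h\ \ (d\ge3).
\]

\begin{theorem}[Pairing of the eigenvalues with the nodal values]\label{th:pair}
Let $r$ be given by \eqref{eq:r}. For every $q\in[1,\infty)$ and every $n$,
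\begin{equation}\label{eq:main}
(\E\,e_n^q)^{1/q}\le C\,\omega(h)\sqrt{\log\frac1{\delta h}} .
\end{equation}
The constant depends only on $q$, $\Omega$, $p$, $s$, $L$, the mesh regularity constants, the bounds for $g$ and an upper bound for $\|r_0\|_\Lip$.
\end{theorem}

\begin{theorem}[Approximation of the whole spectrum]\label{th:spec}
Let $r$ be given by \eqref{eq:r}, with $r_0$ and $\delta$ fixed. With probability one:
\begin{enumerate}
\item[(i)] $e_n=O(\omega(h)h^{-\varepsilon})$ for every $\varepsilon>0$;
\item[(ii)] $\spec(\bc B^{-1}\bc A)$ is the union of $r(\Om)$ and a set of isolated eigenvalues of finite multiplicity;
\item[(iii)] $\spec(\alg B_n^{-1}\alg A_n)$ converges to $\spec(\bc B^{-1}\bc A)$ in the Hausdorff metric.
\end{enumerate}
\end{theorem}

\begin{corollary}[Convection and reaction]\label{cor:lower}
Let $r$ be as in Theorem~\ref{th:spec}, and let
$\langle\bc Cu,v\rangle=\int_\Omega(b\cdot\nabla u+b_0u)\bar v$
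with bounded measurable complex coefficients $b,b_0$. With probability one, for almost every $t\in\R$, statements (i)--(iii) hold for $\bc A+t\,\bc C$ and its Galerkin matrices.
\end{corollary}

The null set in Theorem~\ref{th:spec} may depend on the mesh sequence. Since $r_0$ is arbitrary, the ratios satisfying (i)--(iii) form a prevalent subset of $C^m(\Om)$, in the sense of \cite{HSY}, for every integer $m\ge1$. This is the meaning of ``almost every'' in the title.

Estimate \eqref{eq:main} is uniform in $\delta$, and very little randomness is needed. For $d\ge2$ its right-hand side tends to zero even if $\delta=\exp(-h^{-a})$ with $a<2$. For $d=2$ and fixed $\delta$ it gives
\[
\E\,\min_\pi\sum_{j=1}^n|\lambda_{\pi(j)}-r(\hat x_j)|^2\le C\log^2(1/h),
\]
although the sum has about $h^{-2}$ terms.

For $d\ge2$ the power of $h$ in \eqref{eq:main} cannot be raised. Take $p=1$, and let $r_0-2$ be the distance to the vertices of the given mesh. Then $\|r_0\|_\Lip\le4$, all nodal values equal $2$, and $\alg T_n(r_0)\ge(2+ch)\alg I$. Hence $e_n\ge ch-2\delta\|\xi\|_\infty$, and we may choose $\delta=h^2$.

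\subsection*{Proof of Theorem \ref{th:pair}.}

We use the square of Henrici's departure from normality \cite{Hen},
\[
\dep(\alg M)=\|\alg M\|_F^2-\sum_j|\lambda_j(\alg M)|^2\ge0 .
\]
The Schur decomposition gives a normal matrix $\alg N$ with the eigenvalues of $\alg M$ and with $\|\alg M-\alg N\|_F^2=\dep(\alg M)$. By the Hoffman--Wielandt theorem \cite{HW}, the eigenvalues of two normal matrices can be matched so that their Euclidean distance is at most the Frobenius distance of the matrices. Therefore, for any diagonal $\alg D=\diag(D_j)$,
\begin{equation}\label{eq:HW}
\min_\pi\sum_j|\lambda_{\pi(j)}(\alg M)-D_j|^2\le2\dep(\alg M)+2\|\alg M-\alg D\|_F^2 .
\end{equation}
We estimate the two terms for $\alg M=\alg T_n(r)$ and $\alg D=\alg D_n(r)$ in terms of
\[
\ell_n=\sum_{j=1}^nj^{-2/d}\asymp n\,\omega(h)^2 .
\]

\begin{lemma}\label{lem:diag}
For every Lipschitz $r$, we have $\|\alg T_n(r)-\alg D_n(r)\|_F^2\le C\|r\|_\Lip^2\,\ell_n$.
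\end{lemma}

\begin{proof}
Let $\iota_n$ be the identity map from $(V_n,\|\cdot\|_{\bc B})$ to $(V_n,\|\cdot\|_{L^2})$. By the min-max principle and comparison with the Dirichlet Laplacian on a cube containing $\Omega$, its $j$th singular value is at most $Cj^{-1/d}$. Its squared Hilbert--Schmidt norm is thus at most $C\ell_n$.

In the nodal basis, $\alg F=\alg B_n^{-1}\alg A_n-\alg D_n(r)$ represents the operator $\bc E_n$ of Lemma~\ref{lem:comm}, whose norm from $L^2$ to the energy norm is at most $C\|r\|_\Lip$. The $L^2$ norm on $V_n$ is uniformly equivalent to $h^{d/2}$ times the Euclidean norm of the nodal values. Hence $\|\alg F\|_F^2\le C\|r\|_\Lip^2\ell_n$.

Now pass to a real orthonormal eigenbasis of $\alg B_n$, with eigenvalues $b_i$. The matrices $\alg A_n$ and $\alg D_n(r)$ remain symmetric, so their entries in this basis satisfy
\[
F_{ij}=A_{ij}/b_i-D_{ij},\qquad F_{ji}=A_{ij}/b_j-D_{ij}.
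\]
The entry $A_{ij}/\sqrt{b_ib_j}-D_{ij}$ of $\alg T_n(r)-\alg D_n(r)$ is a convex combination of these two numbers. Thus $\|\alg T_n(r)-\alg D_n(r)\|_F^2\le2\|\alg F\|_F^2$.
\end{proof}

This lemma alone says little about eigenvalues. For an arbitrary perturbation of a normal matrix, the Hoffman--Wielandt bound loses a factor $\sqrt n$ \cite{Sun}, which leaves only $e_n\le C\sqrt{\ell_n}$.

By \eqref{eq:form}, a change of the coefficient acts on $u$ through $\nabla u\cdot\nabla u$. For complex $u$ this expression can vanish on an open set, as it does for $u=x+iy$. The next lemma shows that the boundary condition keeps it from being too small everywhere.

\begin{lemma}\label{lem:null}
There is an exponent $N=N(d,p)$ such that every $u\in V_n$ satisfies
\[
\|\nabla u\cdot\nabla u\|_{L^\infty(\Omega)}\ge c\,h^N\|u\|_{\bc B}^2 .
\]
\end{lemma}

\begin{proof}
Fix a closed ball $B_0\supset\Om$. For a polynomial $P$, put $|P|_*=\max_{B_0}|P|$ and $\Gamma(P)=\nabla P\cdot\nabla P$.

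\emph{Step 1: one polynomial.}
If $\Gamma(P)=0$, then $\Delta P=0$. This is known \cite{ABB}, and we include a short proof. Regard $P$ as a function on $\C^d$, with Hessian $H$. Then $H\nabla P=0$, so $\nabla P$ is constant along solutions of $\dot x=\nabla P(x)$. It follows that $\nabla P(x+t\nabla P(x))=\nabla P(x)$ for small $t$, and hence for all $t\in\C$. Differentiation in $x$ gives
\[
H(x+t\nabla P(x))\,(I+tH(x))=H(x).
\]
If $H(x)v=\mu v$ with $\mu\ne0$, the choice $t=-1/\mu$ forces $v=0$. So $H(x)$ is nilpotent and $\Delta P=0$.

Consider polynomials of degree at most $p$, with their coefficients as variables. By Hilbert's Nullstellensatz, a power of each coefficient of $\Delta P$ lies in the ideal generated by the coefficients of $\Gamma(P)$. Hence there is $\alpha=\alpha(d,p)\in(0,1/2]$ such that
\begin{equation}\label{eq:loj}
|\Delta P|_*\le C\,|\Gamma(P)|_*^{\alpha}\qquad\text{if }\deg P\le p,\ |P|_*\le1 .
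\end{equation}

\emph{Step 2: crossing a facet.}
Let $u\ne0$, and let $u_K$ be the polynomial that equals $u$ on the element $K$. Assign the zero polynomial to the exterior of $\Omega$. Normalize $u$ by $\max_K|u_K|_*=1$, so that $\|u\|_{\bc B}\le C$, and put $\varepsilon=\max_K|\Gamma(u_K)|_*\le C$.

Let $P,Q$ be the polynomials on the two sides of a facet, and let $F$ be the hyperplane of that facet, with unit normal $\nu$. We use orthonormal coordinates adapted to $F$ and centred on the facet. The coefficient norms in these coordinates are uniformly equivalent to $|\cdot|_*$. Since $P=Q$ on $F$, the tangential derivatives agree there, and
\[
(\partial_\nu P-\partial_\nu Q)(\partial_\nu P+\partial_\nu Q)=\Gamma(P)-\Gamma(Q)\qquad\text{on }F .
\]
For polynomials of bounded degree, the norm of a product is at least a constant times the product of the norms. So one of the two factors has norm at most $C\varepsilon^{1/2}$.

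Let $R$ be the identity if this is the first factor, and the reflection in $F$ otherwise. Then $f=P-Q\circ R$ vanishes on $F$, its normal derivative on $F$ is $O(\varepsilon^{1/2})$, and $\Delta f=O(\varepsilon^\alpha)$ by \eqref{eq:loj}. The linear map $f\mapsto(f|_F,\partial_\nu f|_F,\Delta f)$ is injective on polynomials. Therefore
\begin{equation}\label{eq:cross}
P=Q\circ R+f,\qquad|f|_*\le C\varepsilon^\alpha .
\end{equation}

\emph{Step 3: propagation from the boundary.}
Any element $K$ can be reached from the exterior by crossing $J\le Ch^{-d}$ facets. Iterating \eqref{eq:cross} gives
\[
u_K=\sum_{i=1}^Jf_i\circ R_{i+1}\circ\dots\circ R_J .
\]
Each $R_i$ is an isometry that moves the centre of $B_0$ by at most the diameter of $B_0$. The compositions thus map $B_0$ into the concentric ball enlarged by the factor $2J+1$. On that ball $|f_i|\le CJ^p\varepsilon^\alpha$. Consequently $1\le Ch^{-d(p+1)}\varepsilon^\alpha$.

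Finally, every element contains a ball of radius $ch$, so
\[
\|\nabla u\cdot\nabla u\|_{L^\infty(\Omega)}\ge ch^{2p}\varepsilon\ge c\,h^{2p+d(p+1)/\alpha}.\qedhere
\]
\end{proof}

Call a set $\bc S$ of complex symmetric $n\times n$ matrices \emph{$(\rho,\eta)$-rich} if all its members have norm at most $1$ and rank at most $\rho$, and if for every unit vector $\alg u\in\C^n$ some $\alg S\in\bc S$ satisfies $|\alg u^T\alg S\alg u|\ge\eta$. Here $0<\eta\le1$. We now construct such a set and apply Theorem~\ref{th:matrix} below.

For each element $K$, choose a smooth function $0\le\psi_K\le1$ supported in the inscribed ball of $K$, equal to $1$ on the concentric ball of half the radius, and with derivatives of order $j$ bounded by $C_jh^{-j}$. Let $\bc S$ consist of all matrices $\alg T_n(\chi)$ with
\[
\chi=\psi_KP,\qquad\deg P\le2p-2,\qquad\max_K|P|\le1 .
\]
They have norm at most $1$ and rank at most $\rho=\binom{p+d}{d}$. Given $u\in V_n$ with $\|u\|_{\bc B}=1$, take the element $K$ on which $|\Gamma(u_K)|$ is largest, and let $P=\overline{\Gamma(u_K)}/\max_K|\Gamma(u_K)|$. By \eqref{eq:form} and Lemma~\ref{lem:null},
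\[
\alg u^T\alg T_n(\chi)\alg u=\frac{\int_Kg\,\psi_K|\Gamma(u_K)|^2}{\max_K|\Gamma(u_K)|}\ge ch^{d+N}.
\]
So $\bc S$ is $(\rho,\eta)$-rich with $\eta=ch^{d+N}$. Moreover, the Fourier coefficients of each such $\chi$ on $(-\pi L,\pi L)^d$ satisfy
\begin{equation}\label{eq:CM}
\sum_\nu(1+|\nu|)^{2s}|\hat\chi_\nu|^2\le Ch^{-2\lceil s\rceil}.
\end{equation}

Fix $n$. Without changing its law, we may write $\xi=(1-n^{-2})^{1/2}\xi'+\xi''/n$, where $\xi',\xi''$ are independent copies of $\xi$. Condition on $\xi'$ and put
\[
r'=r_0+\delta(1-n^{-2})^{1/2}\xi',\quad\Lambda=1+\|r'\|_\Lip,\quad
\alg T=\frac{\alg T_n(r')}{\Lambda},\quad\alg Y=\frac{\delta\,\alg T_n(\xi'')}{n\Lambda}.
\]
Then $\alg T_n(r)=\Lambda(\alg T+\alg Y)$, $\|\alg T\|\le1$ and $\E\|\alg Y\|_F^2\le C$. By Lemma~\ref{lem:diag}, the off-diagonal part of $\alg T$ has squared Frobenius norm at most $C\ell_n$. By \eqref{eq:field} and \eqref{eq:CM}, the hypothesis $\beta\bc S\subset\bc H(\alg Y)$ of Theorem~\ref{th:matrix} holds with $\beta=c\delta h^{\lceil s\rceil}/(n\Lambda)$.

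That theorem bounds the conditional $L^q$ norm of $\dep(\alg T_n(r))$ by $C\Lambda^2\ell_n\log(\Lambda/(\delta h))$. The moments of $\Lambda$ are bounded uniformly in $n$ and $\delta$, so
\begin{equation}\label{eq:dep}
\big(\E\dep(\alg T_n(r))^q\big)^{1/q}\le C\ell_n\log\frac1{\delta h},\qquad1\le q<\infty .
\end{equation}
Together with \eqref{eq:HW} and Lemma~\ref{lem:diag}, this proves \eqref{eq:main}.\qed

\subsection*{Proof of Theorem \ref{th:spec}.}

(i) By Markov's inequality, $e_n$ exceeds $n^\varepsilon$ times the right-hand side of \eqref{eq:main} with probability at most $n^{-q\varepsilon}$. Take $q>1/\varepsilon$, apply the Borel--Cantelli lemma, and let $\varepsilon$ run through the positive rationals.

\medskip\noindent
(ii) We use the analytic Fredholm theorem: a holomorphic family of Fredholm operators on a connected open subset of $\C$, invertible at one point, is invertible outside a discrete set.

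Let $a$ be Lipschitz and without zeros in $\Om$. By Theorem~\ref{th:off}, $\bc Z(ae^{tx_1})$ is Fredholm of index zero for every $t\in\C$. Suppose that $t>0$ and that $u$ is in its kernel. Testing with $u/\bar a$ gives
\[
\int_\Omega ge^{tx_1}|\nabla u|^2=\int_\Omega ge^{tx_1}\,\bar u\,\nabla u\cdot\nabla a/a .
\]
Integration by parts in $x_1$ shows that $\|e^{tx_1/2}u\|_{L^2}\le(2/t)\|e^{tx_1/2}\nabla u\|_{L^2}$. Hence $u=0$ if $t$ is large. It follows that $\bc Z(ae^{tx_1})$ is invertible for all small $t\ne0$.

Invertibility survives small uniform changes of the coefficient. So there is a finite combination $\psi\ne0$ of the exponentials in \eqref{eq:field}, with coefficients in $\mathbb Q+i\mathbb Q$, such that
\begin{equation}\label{eq:psi}
2\|\psi\|_\infty<\min_{\Om}|a|\qquad\text{and}\qquad\bc Z(a+\psi)\text{ is invertible.}
\end{equation}
Let $\bc N_\psi$ be the set of Lipschitz $a$ that satisfy \eqref{eq:psi} and for which $\bc Z(a)$ is not invertible. These conditions are Borel in the maximum norm. If $a\in\bc N_\psi$, the analytic Fredholm theorem on $|t|<2$ shows that $\bc Z(a+t\psi)$ is invertible for all small $t\ne0$. Thus $\bc N_\psi$ meets every complex line parallel to $\psi$ in a countable set.

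The field $\xi$ is the sum of a nondegenerate complex Gaussian multiple of $\psi$ and an independent remainder. By Fubini's theorem, the event $r-z\in\bc N_\psi$ has probability zero for each fixed $z$. There are countably many $\psi$, and $\bc Z(r-z)=\bc Z(r)-z$. So, almost surely, every $z\in\mathbb Q+i\mathbb Q$ outside $r(\Om)$ belongs to the resolvent set of $\bc Z(r)$.

Each component of $\C\setminus r(\Om)$ contains such a point. Theorem~\ref{th:off}(a) and the analytic Fredholm theorem now give (ii).

\medskip\noindent
(iii) Assume (i) and (ii). Let $x\in\Om$ and $\varepsilon>0$. For large $n$, at least $c_\varepsilon n$ nodes lie within distance $\varepsilon$ of $x$, where $c_\varepsilon>0$. Hence
\[
\dist\big(r(x),\spec(\alg B_n^{-1}\alg A_n)\big)\le\varepsilon\|r\|_\Lip+c_\varepsilon^{-1/2}e_n ,
\]
and the left-hand side tends to zero. The remaining points of the spectrum are isolated, so they are approximated by Theorem~\ref{th:off}(c). Since the spectrum is compact and distance functions are $1$-Lipschitz, the approximation is uniform on the spectrum.

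Conversely, the matrix eigenvalues are uniformly bounded. By Theorem~\ref{th:off}(b), they eventually lie in any given neighbourhood of the spectrum.\qed

\subsection*{Proof of Corollary \ref{cor:lower}.}

We have $|\langle\bc Cu,v\rangle|\le C\|u\|_{\bc B}\|v\|_{L^2}$, so $\bc K=\bc B^{-1}\bc C$ is compact. Let $\alg K_n$ represent $\Pi_n\bc K|_{V_n}$ in the basis used for $\alg T_n(r)$. Its adjoint factors boundedly through the map $\iota_n$ from Lemma~\ref{lem:diag}, and therefore $\|\alg K_n\|_F^2\le C\ell_n$. For any $t_0>0$, Lemma~\ref{lem:harnack} below, with $\alg R(\theta)=\theta t_0\alg K_n$, gives
\[
\int_{-t_0}^{t_0}\dep\big(\alg T_n(r)+t\alg K_n\big)^q\,dt\le C\big(\ell_n+\dep(\alg T_n(r))\big)^q .
\]
By \eqref{eq:HW}, \eqref{eq:dep} and Lemma~\ref{lem:diag}, estimate \eqref{eq:main} holds for $\bc A+t\,\bc C$ when the expectation includes an average over $|t|<t_0$. As before, this yields (i) for almost every pair $(\xi,t)$.

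If $\bc Z(r)-z$ is invertible, then so is $\bc Z(r)-z+t\bc K$ for all but countably many $t$. Applied to the rational points outside $r(\Om)$, this gives (ii). The proof of (iii) is unchanged, because Theorem~\ref{th:off} allows a compact term.\qed

\section{Abstract setting: complex symmetric matrices.}\label{sec:abstract}

This section is independent of the preceding ones, apart from the definitions of $\dep$ and of a rich set. By a Gaussian matrix we mean $\alg Y=\sum_\nu\gamma_\nu\alg Y_\nu$, with independent standard complex Gaussian variables $\gamma_\nu$ and fixed matrices satisfying $\sum_\nu\|\alg Y_\nu\|_F^2<\infty$. We associate with it the absolutely convex set
\[
\bc H(\alg Y)=\Big\{\sum_\nu c_\nu\alg Y_\nu;\ \sum_\nu|c_\nu|^2\le1\Big\}.
\]
Constants in this section are absolute, or depend only on $q$.

\begin{theorem}[Departure from normality]\label{th:matrix}
Let $\alg T$ be a complex symmetric $n\times n$ matrix, $n\ge2$, with $\|\alg T\|\le1$, diagonal part $\alg D$ and off-diagonal part $\alg E$. Let $\bc S$ be $(\rho,\eta)$-rich, and let $\alg Y$ be a Gaussian matrix with $\beta\bc S\subset\bc H(\alg Y)$, where $0<\beta\le1$. Then, for $1\le q<\infty$,
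\[
\big(\E\dep(\alg T+\alg Y)^q\big)^{1/q}\le C_q\Big(\rho\,(1+\|\alg E\|_F^2)\log\frac n{\beta\eta}+\E\|\alg Y\|_F^2\Big).
\]
\end{theorem}

The proof bounds $\log|\det(\alg T+\alg Y-z)|$ from below and integrates over the unit disc $\mathbb D$ with respect to area $dA$. The first lemma shows that only a few singular values of $\alg T-z$ cause trouble. The second lifts them. The third passes from $q=1$ to higher moments.

\begin{lemma}\label{lem:few}
For $\alg T$ as in Theorem~\ref{th:matrix}, there are measurable functions $m:\mathbb D\to\{0,\dots,n\}$ and $w:\mathbb D\to[0,\infty)$ such that $\sigma_j(\alg T-z)\ge1/(2n)$ for $j\le n-m(z)$,
\[
\sum_{j\le n-m(z)}\log\sigma_j(\alg T-z)\ge\log|\det(\alg D-z)|-w(z),
\]
and
\[
\int_{\mathbb D}m\,dA\le C(1+\|\alg E\|_F^2),\qquad\int_{\mathbb D}w\,dA\le C(1+\|\alg E\|_F^2)\log n .
\]
\end{lemma}

\begin{proof}
Let $\Delta=\diag(\Delta_j)$ be obtained from $\alg D-z$ by replacing each diagonal entry of modulus less than $1/n$ with $1/n$. The number $m_0(z)$ of replaced entries satisfies $\int m_0\,dA\le\pi/n$. Choose a diagonal square root of $\Delta$ and put $\alg X=\Delta^{-1/2}\alg E\Delta^{-1/2}$. Then $\tr\alg X=0$, and the Cauchy--Schwarz inequality gives
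\begin{equation}\label{eq:X}
\int_{\mathbb D}\|\alg X\|_F^2\,dA\le\|\alg E\|_F^2\max_j\int_{\mathbb D}|\Delta_j|^{-2}dA\le C\|\alg E\|_F^2\log n .
\end{equation}

Split the singular value decomposition as $\alg X=\alg X'+\alg X''$, where $\alg X''$ carries the $m_1(z)$ singular values larger than $1/2$. Put
\[
\alg W=\Delta^{1/2}(\alg I+\alg X')\Delta^{1/2},\qquad m=\min(n,m_0+m_1).
\]
The singular values of $\alg W$ lie in $[1/(2n),3]$, and $\alg T-z-\alg W$ has rank at most $m$. Hence $\sigma_j(\alg T-z)\ge\sigma_{j+m}(\alg W)$ for $j\le n-m$.

For $|\mu|\le1/2$ we have $\log|1+\mu|\ge\operatorname{Re}\mu-|\mu|^2$. Apply this to the eigenvalues of $\alg X'$, and note that $|\tr\alg X'|=|\tr\alg X''|\le2\|\alg X''\|_F^2$. This gives
\[
\log|\det\alg W|\ge\log|\det(\alg D-z)|-2\|\alg X\|_F^2 .
\]
So the pointwise assertions hold with $w=2\|\alg X\|_F^2+m\log3$.

In view of \eqref{eq:X}, it remains to prove $\int m_1\,dA\le C\|\alg E\|_F^2$. We use Cwikel's dyadic decomposition \cite{Cwi}. Write $\alg E=\alg U_1\Sigma\alg U_2^*$, where $\Sigma=\diag(s_j)$ contains the nonzero singular values and $\alg U_1,\alg U_2$ have orthonormal columns. Up to diagonal unitary factors, $\alg X=\alg G_1\alg G_2^*$ with $\alg G_a=|\Delta|^{-1/2}\alg U_a\Sigma^{1/2}$. Since $0.7^2<1/2$, the number $m_1$ is at most the total number of singular values of $\alg G_1$ and $\alg G_2$ above $0.7$.

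Let $\alg G=|\Delta|^{-1/2}\alg U\Sigma^{1/2}$ be either matrix. Let $\alg G^{(l)}$ retain the entries $(i,j)$ with
\[
\lfloor\log_2|\Delta_i|\rfloor-\lceil\log_2s_j\rceil=l .
\]
It consists of blocks with disjoint sets of rows and disjoint sets of columns, each of norm at most $2^{-l/2}$. Hence $\|\sum_{l\ge5}\alg G^{(l)}\|<0.61$. The remainder $\alg R=\sum_{l\le4}\alg G^{(l)}$ has nonzero entries only where $|\Delta_i|<64s_j$. Since $|\Delta_i|\ge|D_{ii}-z|$,
\[
\int_{\mathbb D}\|\alg R\|_F^2\,dA\le\sum_{i,j}|U_{ij}|^2s_j\int_{|\zeta|<64s_j}\frac{dA(\zeta)}{|\zeta|}=128\pi\|\alg E\|_F^2 .
\]
At most $\|\alg R\|_F^2/0.09^2$ singular values of $\alg G$ exceed $0.7$, which finishes the proof.
\end{proof}

The iteration in the next lemma follows the scheme of \cite[Section 7]{Sjo}. We denote by $\widehat{\bc S}$ the absolutely convex hull of $\bc S$. Its members are symmetric and have norm at most $1$.

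\begin{lemma}\label{lem:lift}
Let $\bc S$ be $(\rho,\eta)$-rich, $n\ge2$, $1\le m\le n$ and $0<\tau\le1$. Let $\alg M$ be complex symmetric, with $\sigma_j(\alg M)\ge\tau$ for $j\le n-m$. Then there is $\alg S\in\tau\widehat{\bc S}$ such that
\[
\log|\det(\alg M+\alg S)|\ge\sum_{j\le n-m}\log\sigma_j(\alg M)-C\rho\,m\log\frac n{\tau\eta}.
\]
\end{lemma}

\begin{proof}
Put $\kappa=(\eta/n)^2$. We first find $\alg S\in\widehat{\bc S}$ and an integer $0\le m'\le(1-\frac1{4\rho})m$ such that
\begin{equation}\label{eq:step}
\sigma_j(\alg M+t\alg S)\ge\kappa^2\tau/18\quad\text{for }j\le n-m',\qquad\text{where }t=\kappa\tau/4 .
\end{equation}
By Takagi's factorization, $\alg U^T\alg M\alg U$ is the diagonal matrix of singular values for some unitary $\alg U$. The same congruence preserves richness. So, in proving \eqref{eq:step}, we may assume that $\alg M=\diag(\Sigma_1,\Sigma_2)$, where $\Sigma_1\ge\tau$ and $\Sigma_2$ has size $m$. The first block is absent if $m=n$.

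\emph{Step 1: choice of $\alg S$.}
Let $J=\lceil m/\rho\rceil$. Choose successively unit vectors $\alg u_1,\dots,\alg u_J$ supported in the last $m$ coordinates, and matrices $\alg S_1,\dots,\alg S_J\in\bc S$, such that
\[
\alg S_l\alg u_a=0\quad(l<a),\qquad|\alg u_a^T\alg S_a\alg u_a|\ge\eta .
\]
This is possible because $\alg u_a$ is subject to at most $(J-1)\rho<m$ linear conditions.

Consider the $J\times J$ matrix $\alg G(\zeta)$ with entries $\sum_l\zeta_l\,\alg u_a^T\alg S_l\alg u_b$. By symmetry, only $l\ge\max(a,b)$ contributes to the entry $(a,b)$. Thus $\zeta_1$ occurs only in the entry $(1,1)$. After the first row and column are deleted, $\zeta_2$ occurs only in the entry $(2,2)$, and so on. The coefficient of $\zeta_1\cdots\zeta_J$ in $\det\alg G(\zeta)$ is therefore $\prod_a\alg u_a^T\alg S_a\alg u_a$. By Cauchy's inequality, $|\det\alg G(\zeta)|\ge\eta^J$ for some $\zeta$ with all $|\zeta_l|=1$.

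Put $\alg S=J^{-1}\sum_l\zeta_l\alg S_l\in\widehat{\bc S}$, and let $\alg S_{22}$ be its lower right block of size $m$. The vectors $\alg u_a$ have Gram determinant at most $1$, so
\[
\prod_{j\le J}\sigma_j(\alg S_{22})\ge(\eta/J)^J\ge(\eta/n)^J .
\]
All factors are at most $1$, and hence $\sigma_{\lceil J/2\rceil}(\alg S_{22})\ge\kappa$.

\emph{Step 2: proof of \eqref{eq:step}.}
Let $i=\lceil J/4\rceil$, so that $2i-1\le\lceil J/2\rceil$. Then
\[
2t\kappa\le\sigma_{2i-1}(2t\alg S_{22})\le\sigma_i(\Sigma_2+t\alg S_{22})+\sigma_i(\Sigma_2-t\alg S_{22}).
\]
After changing the sign of $\alg S$ if necessary, we have $\sigma_i(\Sigma_2+t\alg S_{22})\ge t\kappa$.

The block $\alg Q=\Sigma_1+t\alg S_{11}$ satisfies $\|\alg Q^{-1}\|\le2/\tau$. Its Schur complement
\[
\alg Q'=\Sigma_2+t\alg S_{22}-t^2\alg S_{21}\alg Q^{-1}\alg S_{12}
\]
therefore satisfies $\sigma_i(\alg Q')\ge t\kappa-2t^2/\tau=\kappa^2\tau/8$. We can write $\alg M+t\alg S=\alg L\diag(\alg Q,\alg Q')\alg L^T$ with a unit block triangular $\alg L$, and $\|\alg L^{-1}\|\le1+2t/\tau\le3/2$. This proves \eqref{eq:step} with $m'=m-i$.

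\emph{Step 3: iteration.}
Start from $\alg M_0=\alg M$ and $m_0=m$, and apply \eqref{eq:step} repeatedly until $m_l=0$. With $\tau_l=(\kappa^2/18)^l\tau$, we obtain
\[
\alg M_{l+1}-\alg M_l\in\frac{\kappa\tau_l}4\widehat{\bc S},\qquad
m_l\le\Big(1-\frac1{4\rho}\Big)^lm,\qquad
\sigma_j(\alg M_l)\ge\tau_l\quad(j\le n-m_l).
\]
The final matrix $\alg M_*$ satisfies $\alg M_*-\alg M_l\in(\kappa\tau_l/2)\widehat{\bc S}$ for every $l$. Hence $\sigma_j(\alg M_*)\ge(1-\kappa/2)\sigma_j(\alg M)$ for $j\le n-m$, and $\sigma_j(\alg M_*)\ge\tau_l/2$ for $j\le n-m_l$. Consequently
\[
\log|\det\alg M_*|\ge\sum_{j\le n-m}\log\sigma_j(\alg M)-n\kappa+\sum_{l\ge1}(m_{l-1}-m_l)\log\frac{\tau_l}2 .
\]
Since $n\kappa\le1$ and $\sum_{l\ge1}l(m_{l-1}-m_l)=\sum_{l\ge0}m_l\le4\rho m$, the matrix $\alg M_*-\alg M$ has the required properties.
\end{proof}

We shall use the elementary formula
\begin{equation}\label{eq:pot}
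\int_{\mathbb D}\log|z-a|\,dA(z)\le\frac\pi2(|a|^2-1),\qquad\text{with equality for }|a|\le1 .
\end{equation}
For $|a|>1$ the integral equals $\pi\log|a|$.

\begin{lemma}\label{lem:harnack}
Let $\alg M(\theta)=\alg M_0+\alg R(\theta)$, where $\alg R$ is holomorphic and $\|\alg R(\theta)\|_F^2\le b$ for $|\theta|<4$. Then, for $1\le q<\infty$,
\[
\Big(\int_{-2}^2\dep(\alg M(\theta))^q\,d\theta\Big)^{1/q}\le C_q\Big(b+\min_{|\theta|\le2}\dep(\alg M(\theta))\Big).
\]
\end{lemma}

\begin{proof}
By a rescaling of \eqref{eq:pot}, the function $\sum_j|\lambda_j(\alg M(\theta))|^2$ locally equals a constant plus $2/\pi$ times the integral of $\log|\det(\alg M(\theta)-z)|$ over a large disc. It is thus subharmonic. The function $\|\alg M(\theta)\|_F^2-\|\alg R(\theta)\|_F^2$ is harmonic. Hence
\[
f=\dep(\alg M)+b-\|\alg R\|_F^2
\]
is superharmonic, and $0\le\dep(\alg M)\le f\le\dep(\alg M)+b$.

It suffices to show that $\|f\|_{L^q(-2,2)}\le C_qf(\theta_0)$ for $|\theta_0|\le2$. By the Riesz decomposition, $f$ is a nonnegative harmonic function plus the Green potential $\int G(\cdot,\zeta)\,d\mu(\zeta)$ of a positive measure on the disc $|\zeta|<4$. Harnack's inequality gives the required estimate for the harmonic part, and for $G(\cdot,\zeta)$ when $|\zeta|\ge3$. When $|\zeta|<3$, it follows from $G(\theta_0,\zeta)\ge c$ and $G(\theta,\zeta)\le\log(8/|\theta-\zeta|)$. Minkowski's inequality completes the proof.
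\end{proof}

\subsection*{Proof of Theorem \ref{th:matrix}.}

The law of $\alg Y$ is invariant under multiplication by unimodular scalars. Subharmonicity therefore gives, for any fixed $\alg M$,
\begin{equation}\label{eq:jensen}
\E\log|\det(\alg M+\alg Y)|\ge\log|\det\alg M| .
\end{equation}
We claim that also
\begin{equation}\label{eq:shift}
\E\log|\det(\alg M+\alg Y)|\ge\log|\det(\alg M+\alg S/n)|-2,\qquad\alg S\in\bc H(\alg Y).
\end{equation}
Let $\alg S=\sum c_\nu\alg Y_\nu$ with $0<\|c\|_{\ell^2}\le1$. Then $\alg Y=\gamma\alg S/\|c\|+\alg Y'$, where $\gamma$ is a standard complex Gaussian variable and $\alg Y'$ is an independent Gaussian matrix. By \eqref{eq:jensen} for $\alg Y'$, the left-hand side of \eqref{eq:shift} is at least $\E\log|P(\gamma)|$, where $P(t)=\det(\alg M+t\alg S/\|c\|)$.

Since $\E\log|\gamma|>-\log2$, we have, for every $a\in\C$ and $|t|\le1/n$,
\[
\E\log|\gamma-a|=\E\log\max(|\gamma|,|a|)\ge\log\max(\tfrac12,|a|)\ge\log|t-a|-\frac2n .
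\]
Sum over the at most $n$ zeros of $P$ and take $t=\|c\|/n$. This proves \eqref{eq:shift}, the case $P\equiv0$ being trivial.

Let $z\in\mathbb D$, and let $m,w$ be as in Lemma~\ref{lem:few}. If $m(z)=0$, use \eqref{eq:jensen} with $\alg M=\alg T-z$. Otherwise apply Lemma~\ref{lem:lift} with $\tau=\beta/(2n)$, and then use \eqref{eq:shift}, noting that $\tau\widehat{\bc S}\subset\bc H(\alg Y)/n$. In both cases
\[
\E\log|\det(\alg T+\alg Y-z)|\ge\log|\det(\alg D-z)|-w(z)-C\rho\,m(z)\log\frac n{\beta\eta}.
\]
Integrate over $\mathbb D$. Fubini's theorem applies because the positive part of the logarithm is integrable. The entries of $\alg D$ lie in the closed unit disc, so \eqref{eq:pot} and Lemma~\ref{lem:few} give
\[
\E\sum_j|\lambda_j(\alg T+\alg Y)|^2\ge\|\alg D\|_F^2-C\rho\,(1+\|\alg E\|_F^2)\log\frac n{\beta\eta}.
\]
Since $\E\|\alg T+\alg Y\|_F^2=\|\alg D\|_F^2+\|\alg E\|_F^2+\E\|\alg Y\|_F^2$, the theorem follows for $q=1$.

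For higher moments, let $\widetilde{\alg Y}$ be an independent copy of $\alg Y$. Put $F=\dep(\alg T+\alg Y)$ and $\widetilde F=\dep(\alg T+\widetilde{\alg Y})$. Apply Lemma~\ref{lem:harnack}, with exponent $2q$, to
\[
\alg M_0=\alg T,\qquad\alg R(\theta)=\alg Y\cos\theta+\widetilde{\alg Y}\sin\theta,\qquad b=e^8\big(\|\alg Y\|_F^2+\|\widetilde{\alg Y}\|_F^2\big).
\]
For real $\theta$, the matrix $\alg R(\theta)$ has the law of $\alg Y$. Using $\theta=0$ and $\theta=\pi/2$ in the minimum, we get
\[
\E F^{2q}\le C_q\big(\E\,b^{2q}+\E\min(F,\widetilde F)^{2q}\big)\le C_q\big((\E\|\alg Y\|_F^2)^{2q}+(\E F^q)^2\big).
\]
The last step uses the equivalence of Gaussian moments and the independence of $F$ and $\widetilde F$. Induction over $q=1,2,4,\dots$ finishes the proof.\qed

\section{Conclusions and open questions.}

For complex coefficients, coercivity and strong convergence do not ensure that finite element eigenvalues approximate the whole spectrum of the preconditioned operator. On any fixed quasi-uniform mesh sequence, however, the failures are exceptional. For almost every coefficient the spectra converge, and the eigenvalues pair in mean square with the nodal values of $k/g$.

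The main theorems do not decide whether a prescribed coefficient is exceptional. We have shown that exceptions exist for spectral approximation when $d\le2$, and for the pairing when $d=1$. We do not know whether $e_n\to0$ for \emph{every} Lipschitz ratio when $d\ge2$, nor whether the logarithms of $1/h$ in \eqref{eq:main} are necessary. Complex tensor coefficients and non-self-adjoint saddle point systems are not covered, because Lemma~\ref{lem:diag} relies on a scalar ratio.

\appendix
\section{Approximation outside the range of the coefficient ratio.}

The results below use standard arguments and hold for every Lipschitz ratio. The first is a form of superapproximation \cite{NSch}. We write $I_n$ for nodal interpolation.

\begin{lemma}\label{lem:comm}
Let $r$ be Lipschitz. For $u\in V_n$,
\[
\bc Z_n(r)u=I_n(ru)+\bc E_nu,\qquad\|\bc E_nu\|_{\bc B}\le C\|r\|_\Lip\|u\|_{L^2},
\]
and $\|I_n(ru)\|_{\bc B}\le C\|r\|_\Lip\|u\|_{\bc B}$. On $V$, the operator $\bc Z(r)$ differs from multiplication by $r$ by a compact operator.
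\end{lemma}

\begin{proof}
On an element $K$, the expression $r\nabla u-\nabla I_n(ru)$ does not change when a constant is subtracted from $r$. We may thus assume that $|r|\le Ch\|r\|_\Lip$ on $K$. Inverse estimates then give
\[
\|r\nabla u-\nabla I_n(ru)\|_{L^2(K)}\le C\|r\|_\Lip\|u\|_{L^2(K)}.
\]
This implies both discrete bounds, because
\[
(\bc E_nu,v)_{\bc B}=\int_\Omega g\,\big(r\nabla u-\nabla I_n(ru)\big)\cdot\nabla\bar v,\qquad v\in V_n .
\]
On $V$, use $r\nabla u-\nabla(ru)=-u\nabla r$ and the compactness of the embedding into $L^2(\Omega)$.
\end{proof}

\begin{theorem}\label{th:off}
Let $r$ be Lipschitz and let $\bc K:V\to V$ be compact. Put $\bc Z=\bc Z(r)+\bc K$ and $\bc Z_n=\Pi_n\bc Z|_{V_n}$.
\begin{enumerate}
\item[(a)] We have $r(\Om)\subset\spec(\bc Z)$, and $\bc Z-z$ is Fredholm of index zero for $z\notin r(\Om)$.
\item[(b)] On every compact set disjoint from $\spec(\bc Z)$, the inverses $(\bc Z_n-z)^{-1}$ exist and are uniformly bounded for all large $n$.
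\item[(c)] If $z_0$ is an isolated point of $\spec(\bc Z)$, then $\dist(z_0,\spec(\bc Z_n))\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) As in \cite{NTH,GNS}, take $x_0\in\Omega$ and unit vectors $v_j\in V$ supported in balls shrinking to $x_0$. Then $\bc Z(r-r(x_0))v_j\to0$. Also $\bc Kv_j\to0$, because $v_j\to0$ weakly. Hence $r(x_0)$ belongs to the spectrum, which is closed. For $z\notin r(\Om)$, multiplication by $r-z$ is invertible on $V$, and Lemma~\ref{lem:comm} gives the Fredholm property.

(b) Suppose the assertion fails. Then, along a subsequence, there are a point $z\notin\spec(\bc Z)$ and unit vectors $u_n\in V_n$ such that $(\bc Z_n-z)u_n\to0$ and $u_n\to u$ weakly. Since $\Pi_n\to I$ strongly, $(\bc Z-z)u=0$, so $u=0$. Hence $\|u_n\|_{L^2}\to0$ and $\bc Ku_n\to0$. By Lemma~\ref{lem:comm}, $v_n=I_n((r-z)u_n)$ tends to zero in $V$. The same lemma gives $u_n=I_n((r-z)^{-1}v_n)\to0$, a contradiction.

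(c) Take any small circle around $z_0$ in the resolvent set, and suppose that infinitely many $\bc Z_n$ have no eigenvalue inside it. By (b) and the maximum principle, $\|(\bc Z_n-z_0)^{-1}\|\le C$ along a subsequence. Passing to the strong limit shows that $\bc Z-z_0$ and its adjoint are both bounded below. This contradicts $z_0\in\spec(\bc Z)$.
\end{proof}

\end{document}
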